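# Collective Graphical Models to Any Precision in Time Polylogarithmic in the Population

Claude

*Autonomous unpublished manuscript*

## Abstract

In a collective graphical model, $M$ independent individuals are seen only through $d$ counts, and the task is to infer their sufficient statistics. This paper gives a deterministic algorithm that computes the likelihood and all expected sufficient statistics to $\beta$ bits in time $2^{O(d\log d)}\,\mathrm{poly}(\text{model size},\log M,\beta)$. The degree of the polynomial is an absolute constant. The observed margins need not be decomposable, the potentials may vanish, and the counts may have any magnitudes. The dependence on $d$ is optimal under the Exponential Time Hypothesis. For a Markov chain on $L$ states with exact counts it improves to $2^{O(L)}$, which is optimal under the counting version of that hypothesis. The method also yields posterior samples without MCMC, and tail probabilities of linear statistics for exact conditional tests.

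## 1 Introduction

A census or a wildlife survey summarizes a very large population in a short list of numbers. Sheldon and Dietterich [1] introduced *collective graphical models* (CGMs) to reason from such numbers about individual behavior, at a cost that does not scale with the population size $M$. Their Gibbs sampler achieves this for a single move. They showed experimentally that it converges quickly, and they regarded exact inference as intractable for their applications.

The input to this problem takes only $O(\log M)$ bits per count. This paper shows that, for any fixed number of observed counts, inference to any precision takes time polynomial in the length of the input and the number of bits requested. The number of counts affects only a multiplicative factor, and we determine the order of that factor's logarithm.

**Main concepts.** Consider the bird migration model of [1], in which each bird follows a Markov chain on $L$ locations. Given exact surveys at two consecutive times, inference amounts to evaluating

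$$\sum_{\mathbf n}\ \prod_{u,v}\frac{P(u,v)^{n(u,v)}}{n(u,v)!}$$

over all $L\times L$ flow tables with the surveyed margins. Some flows may involve a billion birds while others involve two, so a large population does not make this sum Gaussian.

We write the sum as a Fourier integral and choose coordinates that follow the flows from largest to smallest. In these coordinates the integral is concentrated on a few boxes. On each box, the integrand is a product $W$ of one-variable functions times $e^{g}$, where $g$ is a trigonometric polynomial whose magnitude is only polylogarithmic in $M$. A short Taylor series therefore approximates $e^g$.

Expanding the powers $g^m$, or integrating them on a grid, would put the dimension in the exponent of $\beta\log M$. We avoid this by integrating by parts against $W$. The Fourier moments of $g^mW$ then satisfy a closed recurrence on a set of frequencies whose size is bounded independently of $m$, $M$ and $\beta$.

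**Contributions.** Theorem 1 gives the algorithm for CGMs with any number of hidden variables. It follows from Theorem 2, which evaluates factorially weighted sums over the solutions of an arbitrary integer program. Up to constants in the exponents, this costs no more than the best known algorithms for deciding whether the program has a solution. Theorem 3 gives matching lower bounds and rules out two natural strengthenings.

**Related Work.** Sheldon et al. [2] proved that exact inference in tree-structured CGMs is NP-hard. Convex relaxations [2, 4] and Gaussian approximations [3] are fast, but on a given instance their error cannot be reduced by further computation. The same holds for the asymptotic formula of Takayama, Kuriki and Takemura [6] for our sums, which are known as $A$-hypergeometric normalizing constants. The sampler of [1] uses the Markov bases of Diaconis and Sturmfels [5].

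The closest earlier algorithms are recurrences. The holonomic gradient method of Goto and Matsumoto [7] and Tachibana et al. [8] evaluates two-way tables exactly, using a number of matrix operations linear in $M$. Harvey's deformation recurrence [9], developed for zeta functions, finds a coefficient of the $M$th power of any polynomial, also in linearly many steps. Both take time exponential in $\log M$. Lemma 5 borrows an idea from Harvey: an explicit separable factor supplies pivots that cannot vanish, which keeps a recurrence inside a fixed set of monomials. What is new is the reduction to a recurrence of polylogarithmic length.

For two-way tables, the permanent algorithm of Jerrum, Sinclair and Vigoda [10] is polynomial in $L$, $M$ and $2^\beta$. Barvinok's algorithm [11] and a recent approximation scheme for contingency tables [12] accept margins in binary, but they count tables without the factorial weights. Our first step combines exponential tilting with Fourier inversion, as in Barvinok and Hartigan [13], and uses the proximity argument of Cook et al. [14]. The benchmark for integer feasibility comes from [15, 16, 17].

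## 2 Problem Setup

The individual model is $p(\mathbf x)\propto\prod_{C\in\mathcal C}\phi_C(\mathbf x_C)$. It is given by a junction tree on $\mathcal C$ and tables of non-negative rationals. A population of $M$ independent individuals has clique count tables $\mathbf n_{\mathcal C}$.

We observe the marginal tables for an arbitrary collection $\mathcal D$ of sets of variables. These tables have $d=\sum_{D\in\mathcal D}|\mathcal X_D|$ cells in total, and the data form a vector $\mathbf y\in\mathbb Z^d$. An individual in cell $s$ is counted there with probability $\alpha_s$, independently over individuals and cells. An independent $\mathrm{Poisson}(\kappa_s)$ number of false counts is then added. Exact observation is the case $\alpha_s=1$, $\kappa_s=0$. Let $\ell$ be the total bit length of the input, with $M$ and $\mathbf y$ in binary.

**Theorem 1.** *In $2^{O(d\log d)}(\ell\beta)^{O(1)}$ bit operations one can decide whether $p(\mathbf y)>0$ and, if so,*

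*(a) deterministically compute $\log p(\mathbf y)$ to within $2^{-\beta}$, and every entry of $E[\mathbf n_{\mathcal C}\mid\mathbf y]$ to relative error $2^{-\beta}$;*

*(b) sample from a distribution within total variation distance $2^{-\beta}$ of $p(\mathbf n_{\mathcal C}\mid\mathbf y)$.*

*For a Markov chain of any length on $L$ states, with exact counts at every time, part (a) takes $2^{O(L)}(\ell\beta)^{O(1)}$ bit operations.*

All implied constants in this paper are absolute.

**Sums over a fiber.** Let $A\in\mathbb Z^{d\times N}$ have columns $a_1,\dots,a_N$ and entries of magnitude at most $\Delta\ge1$. Let $w_1,\dots,w_N$ be positive rationals and let $b\in\mathbb Z^d$, all with at most $\ell$ bits per entry. Define

$$\mathcal F=\{n\in\mathbb Z_{\ge0}^N:An=b\},\qquad Z(b)=\sum_{n\in\mathcal F}\prod_{j=1}^N\frac{w_j^{n_j}}{n_j!}.\tag{1}$$

Let $p_{\mathcal F}$ be the distribution on $\mathcal F$ proportional to the summand.

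**Theorem 2.** *In $((2d\Delta)^dN\ell\beta)^{O(1)}$ bit operations one can decide whether $\mathcal F$ is empty and, if it is not,*

*(a) deterministically compute $\log Z(b)$ to within $2^{-\beta}$;*

*(b) deterministically compute $p_{\mathcal F}(h\cdot n\le t)$ to within $2^{-\beta}$, for any $h\in\mathbb Z^N$ with $\|h\|_\infty\le\Delta$ and any $\ell$-bit integer $t$;*

*(c) sample from $p_{\mathcal F}$ to within total variation distance $2^{-\beta}$.*

*If $A$ is the vertex–edge incidence matrix of a bipartite graph, part (a) takes $(2^dN\ell\beta)^{O(1)}$ bit operations.*

Part (b) gives exact conditional $p$-values, to $\beta$ bits, for linear statistics in log-linear models. The bipartite case covers the permanent of a non-negative matrix with $L$ distinct rows and $L$ distinct columns, with multiplicities given in binary.

## 3 Inference

We prove Theorem 2 first and deduce Theorem 1 in Section 3.4. We use three known facts.

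- **(F1)** Whether $\mathcal F$ is empty can be decided in time $(2d\Delta)^{O(d)}(N\ell)^{O(1)}$ [16]. In the bipartite case this is a maximum flow problem.
- **(F2)** A nonempty $\mathcal F$ contains a point whose bit length is polynomial in that of $(A,b)$ [18].
- **(F3)** Suppose all minors of $A$ have magnitude at most $H\ge1$. Then every real $x\in\ker A$ is a sum of at most $N$ terms $\tau z$, where $\tau>0$, $z\in\ker A\cap\mathbb Z^N$, $\|z\|_\infty\le H$, and each nonzero $z_j$ has the sign of $x_j$ [14, 18].

Assume $\mathcal F\neq\emptyset$, and delete dependent rows so that $A$ has rank $d$. If no row remains, then $Z=\exp\sum_jw_j$, and we take $\lambda=w$ and $P=1$ below.

Fix $H\ge2^d$ that bounds the minors of $A$ and the cost in Lemma 2. In general $H=(2d\Delta)^{O(d)}$ suffices, and in the bipartite case $H=8^d$ suffices. Call a quantity *moderate* if its magnitude is at most $(HN\ell\beta)^{O(1)}$. Our goal is a moderate running time.

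**Initialization.** We first rescale the weights so that $b$ is near the mean of a Poisson model and is not too unlikely under it. For $\zeta\in\mathbb Q_{>0}^d$, put $\lambda_j=w_j\zeta^{a_j}$ and let $\xi_j\sim\mathrm{Poisson}(\lambda_j)$ be independent. Then

$$Z(b)=e^{\sum_j\lambda_j}\,\zeta^{-b}\,P,\qquad P:=\Pr(A\xi=b).\tag{2}$$

**Lemma 1.** *In moderate time one can find $\zeta$ such that $A\lambda-b=A\eta$ for some $\eta$ with $\|\eta\|_\infty\le2$, and $P\ge e^{-\gamma_0}$ for a moderate bound $\gamma_0$.*

*Proof.* Let $n\in\mathcal F$ be as in (F2), and consider

$$\Phi(t)=\sum_jw_je^{a_j\cdot t}-(b+A\mathbf 1)\cdot t=\sum_j\left[w_je^{a_j\cdot t}-(n_j+1)\,a_j\cdot t\right].$$

This function is strictly convex and tends to infinity with $\|t\|$. Let $t^*$ be its minimizer, and put $\mu_j=w_je^{a_j\cdot t^*}$. Then $x=\mu-n-\mathbf 1$ lies in $\ker A$. Decompose $x=\sum\tau z$ by (F3). Since $Az=0$, each $z$ satisfies

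$$\sum_jz_j\log\frac{\mu_j}{n_j+1}=\sum_jz_j\log\frac{w_j}{n_j+1}.$$

Every term on the left is non-negative, and the right side is moderate. For each $j$, either $\mu_j=n_j+1$ or some $z$ has $z_j\ne0$. Hence every $\log\mu_j$ is moderate, and so is $t^*$ by Cramer's rule.

On a ball of moderate radius, the eigenvalues of $\nabla^2\Phi$ have moderate logarithms. The ellipsoid method [19] therefore finds $t^*$ to any moderate number of bits in moderate time. Round $e^{t^*}$ coordinatewise to a rational $\zeta$ for which $|\lambda_j-\mu_j|\le\min(1,\mu_j/2)$. Then $\eta=\lambda-\mu+\mathbf 1$ has the stated properties.

Next let $n'=n+\sum\lfloor\tau\rfloor z$. Each $n'_j$ is an integer between $n_j\ge0$ and $\mu_j-1>-1$. Thus $n'\in\mathcal F$, and $|n'_j-\lambda_j|\le NH+2$.

The mode $\lfloor\lambda_j\rfloor$ of $\xi_j$ has probability at least $1/(4\lambda_j+2)$, because $\Pr(\xi_j\le2\lambda_j)\ge1/2$. Moving from the mode to $n'_j$ takes at most $NH+3$ unit steps. Each step multiplies the probability by $\lambda_j/m$ or $m/\lambda_j$, where $1\le m\le\lambda_j+NH+2$. So $\log\Pr(\xi=n')$ is moderate, and $P\ge\Pr(\xi=n')$. $\square$

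### 3.1 A basis adapted to the counts

Renumber the columns greedily: for $s=1,\dots,d$, let $a_s$ have the largest $\lambda$ among the columns outside $\mathrm{span}(a_1,\dots,a_{s-1})$. Then $\lambda_1\ge\dots\ge\lambda_d$.

**Definition 1.** *A* frame of cost $H$ *is a matrix $U=(u_1,\dots,u_d)$ such that*

1. *$u_s=\sum_{t\le s}m_{st}a_t$, where the $m_{st}$ are integers and $\sum_t|m_{st}|\le H$;*
2. *$0<|\det U|\le H$;*
3. *the vectors $c_j=U^{-1}a_j$ satisfy $\|c_j\|_1\le1$ for all $j\le N$.*

The vectors $u_1,\dots,u_{s-1}$ span the same space as $a_1,\dots,a_{s-1}$. The greedy choice therefore gives

$$c_{js}\ne0\quad\Longrightarrow\quad\lambda_j\le\lambda_s.\tag{3}$$

**Lemma 2.** *A frame of cost $(2d\Delta)^{O(d)}$ can be found in polynomial time. In the bipartite case, cost $8^d$ can be achieved.*

*Proof.* Let $q_1,\dots,q_d$ be the Gram–Schmidt orthonormalization of $a_1,\dots,a_d$, and let $R=2d^2\Delta$. Express $Rq_s$ in terms of $a_1,\dots,a_s$. By Cramer's rule and Hadamard's inequality, the coefficients have magnitude at most $R(\sqrt d\Delta)^{d-1}$. Move each by at most one to an integer, and call the resulting vector $u_s$.

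Then $\|u_s-Rq_s\|_2\le d^{3/2}\Delta$, so the singular values of $U$ lie in $[d^2\Delta,3d^2\Delta]$. It follows that $0<|\det U|\le(3d^2\Delta)^d$ and $\|c_j\|_1\le d\Delta/(d^2\Delta)\le1$.

In the bipartite case, negate the rows on one side, so that each column has the form $e_v-e_{v'}$. Delete one row in each connected component, and read $e_v$ as zero for that vertex. All minors are $0$ or $\pm1$, and $a_1,\dots,a_d$ form a spanning forest.

Insert these edges in order, maintaining a representative vertex for each component. Suppose $a_s$ joins components of sizes $\sigma_s\le\sigma'_s$ with representatives $v$ and $v'$. Set $u_s=4\sigma_s(e_v-e_{v'})$ and retain $v'$ as the representative. The forest path from $v$ to $v'$ gives condition 1 with bound $4d^2\le8^d$.

The pairs $(v,v')$ also form a spanning forest, so $|\det U|=4^d\prod_s\sigma_s$. For a component of size $m$, the product of the $\sigma_s$ over its merges is at most $2^{m-1}/m$. This follows by induction, since a final merge of sizes $\sigma\le\sigma'$ gives at most $2^{m-2}/\sigma'$. Hence $|\det U|\le8^d$.

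Finally, follow the pairs $(v,v')$ from any vertex $v$ to its last representative $v^*$. The values $\sigma_s$ at least double at each step, so $\|U^{-1}(e_v-e_{v^*})\|_1\le\frac14+\frac18+\dots=\frac12$. Each column is a difference of two such vectors, which gives condition 3. $\square$

The characteristic function of $A\xi$ is $\chi(\theta)=\exp\sum_j\lambda_j(e^{\mathrm ia_j\cdot\theta}-1)$. It satisfies

$$|\chi(\theta)|=e^{-\Psi(\theta)/2},\qquad\Psi(\theta)=\sum_j\lambda_j|e^{\mathrm ia_j\cdot\theta}-1|^2.$$

Parametrize the torus $\mathbb R^d/2\pi\mathbb Z^d$ by $\theta(k,\varphi)=U^{-\top}(2\pi k+\varphi)$. Here $\varphi\in[-\pi,\pi]^d$, and $k$ ranges over the $|\det U|$ representatives of $\mathbb Z^d/U^\top\mathbb Z^d$. For a moderate $\gamma\ge1$, put

$$K=5H^2\gamma,\qquad\rho_s=\min\{\pi,\sqrt{K/\lambda_s}\},\qquad Q=\prod_s[-\rho_s,\rho_s].$$

By (3) and $\|c_j\|_1\le1$,

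$$\lambda_j(c_j\cdot\varphi)^2\le K\qquad\text{for all }j\text{ and all }\varphi\in Q.\tag{4}$$

By computing each $\Psi(\theta(k,0))$ to within one, select a set $\mathcal K$ that contains every $k$ with $\Psi(\theta(k,0))\le4NK$ and no $k$ with $\Psi(\theta(k,0))>5NK$.

**Lemma 3.** *For any positive $\lambda$ and any $b'\in\mathbb Z^d$, writing $\theta=\theta(k,\varphi)$,*

$$\left|\Pr(A\xi=b')-\frac1{(2\pi)^d|\det U|}\sum_{k\in\mathcal K}\int_Q\chi(\theta)e^{-\mathrm ib'\cdot\theta}\,d\varphi\right|\le e^{-\gamma}.\tag{5}$$

*Proof.* By Fourier inversion, it suffices to show that $\Psi(\theta)\le2\gamma$ implies $\varphi\in Q$ and $k\in\mathcal K$.

For $t\le s$ we have $|e^{\mathrm ia_t\cdot\theta}-1|\le\sqrt{2\gamma/\lambda_s}$. Since $e^{\mathrm i\varphi_s}=e^{\mathrm iu_s\cdot\theta}$, condition 1 gives

$$|\varphi_s|\le\frac\pi2|e^{\mathrm i\varphi_s}-1|\le\frac\pi2H\sqrt{2\gamma/\lambda_s}\le\sqrt{K/\lambda_s}.$$

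Thus $\varphi\in Q$. By (4) and the triangle inequality, $\sqrt{\Psi(\theta(k,0))}\le\sqrt{2\gamma}+\sqrt{NK}\le2\sqrt{NK}$. Hence $k\in\mathcal K$. $\square$

### 3.2 Constructing an efficient recurrence

Take $\lambda$ from Lemma 1 and $b'=b$, and fix $k\in\mathcal K$. Put $\omega_j=e^{2\pi\mathrm ic_j\cdot k}$ and $v=U^{-1}b$. Let $\nu_s=v_s$ if $|v_s|\ge1$, and $\nu_s=1$ otherwise. Define

$$W(\varphi)=\prod_se^{\mathrm i(\nu_s\sin\varphi_s-v_s\varphi_s)},\qquad g(\varphi)=\sum_j\lambda_j\omega_j(e^{\mathrm ic_j\cdot\varphi}-1)-\mathrm i\sum_s\nu_s\sin\varphi_s.$$

The integrand in (5) equals

$$\chi(\theta(k,0))\,e^{-2\pi\mathrm iv\cdot k}\;e^{g(\varphi)}\,W(\varphi).\tag{6}$$

The constant factor has modulus at most one, and $|W|=1$. The coefficients of $g$ can be as large as the population, but they cancel on $Q$.

**Lemma 4.** *On $Q$ we have $|g|=O(dNK)$. Moreover, $|\nu_s\sin x-v_sx|=O(NK)$ for all complex $x$ with $|x|\le2\rho_s$.*

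*Proof.* Lemma 1 gives $v=\sum_j(\lambda_j-\eta_j)c_j$. By (3), $|v_s|\le N(\lambda_s+2)$, so $|v_s|\rho_s^2=O(NK)$. The second claim follows because $|\nu_s-v_s|\le2$ and $|\sin x-x|=O(|x|^2)$ for $|x|\le2\pi$.

For the first claim, write

$$\begin{aligned}g={}&\sum_j\lambda_j(\omega_j-1)(e^{\mathrm ic_j\cdot\varphi}-1)+\sum_j\lambda_j(e^{\mathrm ic_j\cdot\varphi}-1-\mathrm ic_j\cdot\varphi)\\&+\mathrm i\sum_j\eta_j\,c_j\cdot\varphi+\mathrm i\sum_s(v_s\varphi_s-\nu_s\sin\varphi_s).\end{aligned}$$

Since $k\in\mathcal K$, we have $\sum_j\lambda_j|\omega_j-1|^2\le5NK$. Cauchy–Schwarz and (4) bound the first sum by $\sqrt5NK$. The other three are bounded by $NK/2$, $2\pi N$ and $O(dNK)$. $\square$

Consequently, $e^g$ is within $e^{-\gamma}$ of $\sum_{m\le J}g^m/m!$ on $Q$, for some $J=O(dNK)$. It remains to integrate these powers. For $r$ in the lattice $\Lambda=U^{-1}\mathbb Z^d\supseteq\mathbb Z^d$, define

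$$I_m(r)=\int_Qe^{\mathrm ir\cdot\varphi}\,g^m\,W\,d\varphi,\qquad\Omega=\{r\in\Lambda:\|r\|_1\le4d+1\}.$$

**Lemma 5.** *All $I_m(r)$ with $m\le J$ and $r\in\Omega$ can be computed to any moderate number of bits in moderate time.*

*Proof.* A point $r\in\Omega$ is determined by its class in $\Lambda/\mathbb Z^d$ and its coordinatewise floor, which has $\ell_1$ norm at most $5d+1$. Thus $|\Omega|\le H2^d\binom{6d+1}{d}$, which is moderate.

The value $I_0(r)$ is a product of $d$ one-dimensional integrals. By Lemma 4, the $s$th integrand is entire and bounded by $e^{O(d+NK)}$ on the disc of radius $2\rho_s$. By Cauchy's estimate, its $t$th Taylor term is at most $2^{-t}e^{O(d+NK)}$ on $[-\rho_s,\rho_s]$. Integrating moderately many terms gives $I_0(r)$.

For $m\ge1$, process $r\in\Omega$ in increasing order of $\|r\|_1$. Write $g=\sum_c\hat g(c)e^{\mathrm ic\cdot\varphi}$. Its frequencies are $0$, the $\pm e_s$ and the $c_j$. All of them lie in $\Lambda$ and have $\ell_1$ norm at most one. If $\|r\|_1\le4d$, use

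$$I_m(r)=\sum_c\hat g(c)\,I_{m-1}(r+c),\tag{7}$$

in which every argument belongs to $\Omega$.

If $\|r\|_1>4d$, choose $s$ with $|r_s|>4$. Let $\sigma$ be the sign of $r_s$ and put $q=r-2\sigma e_s$. The function $f=\cos\varphi_s-\cos\rho_s$ vanishes on both faces $\varphi_s=\pm\rho_s$. Hence $\int_Q\partial_s(fe^{\mathrm iq\cdot\varphi}g^mW)\,d\varphi=0$, which reads

$$\begin{aligned}&\int_Qe^{\mathrm iq\cdot\varphi}\left[-\sin\varphi_s+\mathrm if\,(q_s-v_s+\nu_s\cos\varphi_s)\right]g^mW\,d\varphi\\&\qquad=-m\int_Qe^{\mathrm iq\cdot\varphi}f\,(\partial_sg)\,g^{m-1}W\,d\varphi.\end{aligned}\tag{8}$$

The bracket is a trigonometric polynomial of degree two in $\varphi_s$, and its coefficients at $e^{\pm2\mathrm i\varphi_s}$ both equal $\mathrm i\nu_s/4$. So the left side is $(\mathrm i\nu_s/4)I_m(r)$ plus a linear combination of $I_m(r-t\sigma e_s)$ for $t=1,2,3,4$. These four arguments have smaller norm than $r$.

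The right side is a linear combination of values of $I_{m-1}$ at points of $\Lambda$ with norm at most $\|q\|_1+2=\|r\|_1$. Every term other than $I_m(r)$ is therefore already known. Since $|\nu_s|\ge1$, equation (8) determines $I_m(r)$.

There are $J|\Omega|$ steps. Each forms a linear combination of moderately many earlier values, with explicit coefficients bounded by $2^B$ for a moderate $B$. The total amplification of initial and rounding errors thus has a moderate logarithm, so a moderate working precision suffices. $\square$

---

**Algorithm 1:** Computing $\log Z(b)$

1. Test feasibility and delete dependent rows.
2. Compute $\zeta$ and $\lambda$ by Lemma 1. Set $\gamma=\gamma_0+\beta+5$.
3. Build the frame $U$, the box $Q$ and the set $\mathcal K$.
4. For each $k\in\mathcal K$, run (7) and (8), and form $\sum_{m\le J}I_m(0)/m!$.
5. Combine the results by (5) and (6) to estimate $P$. Return the logarithm of (2).

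---

*Proof of Theorem 2(a).* Localization and Taylor truncation each change $P$ by at most $e^{-\gamma}$, and we choose the precision so that rounding does too. Since $P\ge e^{-\gamma_0}$, the relative error is at most $3e^{-\beta-5}$. The remaining terms in the logarithm of (2) are explicit. Every step takes moderate time, and the two choices of $H$ give the two stated bounds. $\square$

### 3.3 Tail probabilities and sampling

A tail probability is a sum over a range that can grow with the population. We show that on each residue class the summand is nearly a polynomial of moderate degree. We use the bound

$$\Pr\left(|\xi_j-\lambda_j|>\gamma\sqrt{\lambda_j+1}\right)\le6e^{-\gamma},\tag{9}$$

which follows from $Ee^{u(\xi_j-\lambda_j)}\le e^{\lambda_ju^2}$ at $u=\pm(\lambda_j+1)^{-1/2}$.

*Proof of Theorem 2(b).* If $h$ lies in the row space of $A$, then $h\cdot n$ is a constant on $\mathcal F$ that linear algebra determines. Otherwise, append $h$ as a last row to obtain $A^+$. Keep the vector $\lambda$ found for $(A,b)$, and apply Section 3.1 to $A^+$ and $\lambda$, enlarging $H$ accordingly. We must sum

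$$F(t)=\Pr(A\xi=b,\ h\cdot\xi=t)$$

over a half-line and divide by $P$. Part (a), applied to $A^+$, evaluates $F$ at any single point of moderate bit length.

Let $c=U^{-1}e_{d+1}$, and let $s$ be the largest index with $c_s\ne0$. Then $|c_s|\ge1/H$. The entries of $U^{-1}$ are moderate, because $U^{-1}=(c_1,\dots,c_{d+1})(a^+_1,\dots,a^+_{d+1})^{-1}$. When $A\xi=b$, the $s$th coordinate of $U^{-1}A^+(\xi-\lambda)$ gives

$$\sum_jc_{js}(\xi_j-\lambda_j)=c_s\,(h\cdot\xi-h\cdot\lambda)+\left[U^{-1}(b-A\lambda,0)\right]_s.$$

The last term is moderate by Lemma 1. By (3), the left side involves only indices with $\lambda_j\le\lambda_s$. So (9) shows that $F$ has mass at most $6Ne^{-\gamma}$ outside a window $|t-h\cdot\lambda|\le B$, where $B$ is a moderate multiple of $\sqrt{\lambda_s+1}$.

On $Q$ we have $|c\cdot\varphi|\le\|c\|_1\rho_s$, since $\rho_1\le\dots\le\rho_s$. Hence $B|c\cdot\varphi|$ is moderate. In (5) with $b'=(b,t)$, the variable $t$ enters only through

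$$e^{-2\pi\mathrm it\,c\cdot k}\;e^{-\mathrm it\,c\cdot\varphi}.$$

The first factor depends only on $t$ modulo $|\det U|$. Throughout the window, the second is within $e^{-\gamma}$ of its Taylor polynomial about $h\cdot\lambda$ of some moderate degree $J'$. Thus, on each residue class within the window, $F$ is within $2e^{-\gamma}$ of a real polynomial of degree $J'$.

If a class has at most $8J'^2$ points in the window, evaluate $F$ at all of them. Otherwise, choose $O(J'^2)$ of its points, including the first and last, with gaps at most $1/(4J'^2)$ of the interval they span. Evaluate $F$ there to within $e^{-\gamma}$. By linear programming, fit a polynomial of degree $J'$ to these values within $O(e^{-\gamma})$.

Markov's inequality states that a polynomial $u$ of degree $J'$ on an interval of length $a$ satisfies $\|u'\|_\infty\le2J'^2\|u\|_\infty/a$. So $\|u\|_\infty$ is at most twice the maximum of $|u|$ on the chosen points. Applying this to the difference of the two polynomials shows that the fit is within $O(e^{-\gamma})$ of $F$ on the whole class.

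A polynomial can be summed over an arithmetic progression in closed form. The total error is $O((B+N)e^{-\gamma})$. Since $\log\lambda_s$ is moderate and $B$ grows only linearly in $\gamma$, a moderate $\gamma$ makes this less than $2^{-\beta-2}P$. $\square$

*Proof of Theorem 2(c).* By (9) and Lemma 1, there is an integer $n_{\max}$ of moderate bit length that bounds all coordinates, except with $p_{\mathcal F}$-probability $2^{-\beta-1}$.

Draw a uniform number and invert the distribution function of $n_1$ by bisection on $[0,n_{\max}]$, using part (b) with $h=e_1$ and accuracy $\varepsilon$. When the exact inverse lies in this range, the two results differ with probability $O(\varepsilon(n_{\max}+1))$. Then delete the first column, replace $b$ by $b-n_1a_1$, and repeat. Stop with an arbitrary output if a fiber is empty.

All right-hand sides have moderate bit length. A moderate value of $\log(1/\varepsilon)$ keeps the total probability of disagreement below $2^{-\beta}$. $\square$

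### 3.4 Noisy observations and hidden variables

*Proof of Theorem 1.* The *pattern* of an individual is the vector $a\in\{0,1\}^d$ that records the cells in which it is counted. Let $O=\bigcup\mathcal D$. There are at most $\prod_D|\mathcal X_D|\le2^d$ values of $\mathbf x_O$. One junction tree pass for each value yields all pattern probabilities $w_a$ and all conditional clique marginals $p(\mathbf x_C\mid a)$.

Form a matrix with $d+1$ rows. It has a column $(a,1)$ of weight $w_a$ for each pattern and a column $(e_s,0)$ of weight $\kappa_s$ for each cell. Omit columns of weight zero. With $b=(\mathbf y,M)$,

$$p(\mathbf y)=M!\,e^{-\sum_s\kappa_s}Z(b),$$

and $p_{\mathcal F}$ is the posterior of the pattern counts $n_a$ and the false counts. Given their patterns, individuals are independent with distributions $p(\mathbf x\mid a)$. Since $E[n_a\mid\mathbf y]=w_aZ(b-(a,1))/Z(b)$, we obtain

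$$E[n_C(i_C)\mid\mathbf y]=\sum_aw_a\,\frac{Z(b-(a,1))}{Z(b)}\;p(\mathbf x_C=i_C\mid a).$$

All terms are non-negative, so Theorem 2(a) with $\Delta=1$ gives the required relative accuracy. It also computes $\log M!$, using $A=(1)$ and $w=1$. This proves (a).

For (b), sample the pattern counts by Theorem 2(c). Split each $n_a$ multinomially among the values of $\mathbf x_O$ according to $p(\mathbf x_O\mid a)$. Given $\mathbf x_O$, the individual model factors on the same junction tree, so the clique tables can be generated by multinomial splits from the root outward. This takes $2^{O(d)}\ell^{O(1)}$ multinomial draws, each an instance of Theorem 2(c) with one row.

For a Markov chain with exact counts $\mathbf n_t$, the count process is Markov, and $p(\mathbf n_{t+1}\mid\mathbf n_t)=Z_t\prod_un_t(u)!$. Here $Z_t$ is the sum (1) for the bipartite graph of possible transitions, with the transition probabilities as weights and with margins $\mathbf n_t$ and $\mathbf n_{t+1}$. The flow table at time $t$ has the corresponding posterior $p_{\mathcal F}$. Apply the bipartite case of Theorem 2 with $2L$ rows at each step. $\square$

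## 4 Lower Bounds

Write ETH for the Exponential Time Hypothesis and #ETH for its counting version. Parts (a) and (b) below transfer known lower bounds and show that both exponents in Theorem 1 have the right order. Part (c) shows that $d$ cannot be replaced by the size of a clique table. Part (d) shows that the theorem cannot be extended to all log-concave noise.

**Theorem 3.**

*(a) Under ETH, whether $p(\mathbf y)>0$ cannot be decided in time $2^{o(d\log d)}(\ell M)^{O(1)}$, even for exact observations of the leaves of a star.*

*(b) Under #ETH, $\log p(\mathbf y)$ cannot be computed to within $2^{-\beta}$ in time $2^{o(L)}(\ell M\beta)^{O(1)}$, even for a Markov chain with two exactly observed time points.*

*(c) With $M$ in binary, deciding whether $p(\mathbf y)>0$ is NP-hard for time-inhomogeneous hidden Markov models with ten states and exactly counted binary outputs.*

*(d) Suppose each count may have an arbitrary log-concave likelihood, given as a table. If $\log p(\mathbf y)$ can then be computed to within $2^{-\beta}$ in time $f(d)(\ell M\beta)^{O(1)}$ for a computable $f$, then $\mathrm{FPT}=\mathrm W[1]$.*

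*Proof.* (a) Knop, Pilipczuk and Wrochna [17, Theorem 1] show that, under ETH, feasibility of $An=b$ over $n\in\mathbb Z_{\ge0}^N$ cannot be decided in time $2^{o(k\log k)}$ when $A\in\{0,1\}^{k\times N}$ and $N,\|b\|_\infty=O(k\log k)$.

Let the root of a star be uniform on the columns of $A$ together with the zero vector, and let leaf $s$ report coordinate $s$. Take $M=\|b\|_1$ and observe $b_s$ ones at leaf $s$. Then $d=2k$, and $p(\mathbf y)>0$ exactly when the system is feasible.

(b) Curticapean [20] shows that, under #ETH, the permanent of an $L\times L$ zero–one matrix $G$ cannot be computed in time $2^{o(L)}$. Let $(X_1,X_2)$ be uniform on the $m$ nonzero entries of $G$. Observe one individual in each state at both times. Then $p(\mathbf y)=L!\,m^{-L}\operatorname{per}G$, so $O(L\log L)$ bits determine the permanent.

(c) We reduce from Subset Sum. Let $B$ exceed the sum of all the given numbers, including the target, and take $M=5B$. The hidden states are $(r,\pm)$ for five *registers* $r$, and the initial state is uniform. Each output indicates membership in a chosen set of states.

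The first observations force each register to contain $B$ individuals. The *value* of $r$ is the count in state $(r,+)$. Each transition either changes nothing or redraws the signs in one register, which lets that register take any value in $\{0,\dots,B\}$.

Observing $B$ individuals in $\{(r,+),(r',+),(r'',-)\}$ enforces $r''=r+r'$ for distinct registers. In the same way we can enforce $r'=r$, or set $r$ or $r+r'$ equal to a constant. Redrawing and then observing thus implements assignment, copying and addition. Enforcing $r+r'=1$ guesses a bit.

For each given number, guess a bit, multiply it by the number through repeated doubling and addition, and add the product to a running total. This uses three registers and two temporary ones. Finally, require the total to equal the target. The chain has polynomial length, and $p(\mathbf y)>0$ exactly when the instance is solvable.

(d) We reduce from the W[1]-hard problem $k$-Clique. In a graph on $\{1,\dots,m\}$, give vertex $v$ the label $v+3mv^2$. A sum of two labels determines the unordered pair of vertices. Let individuals be uniform on $\{0,\dots,k\}$, with counts $n_0,\dots,n_k$, and take $M=k(m+3m^3)$.

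For each $I\subseteq\{1,\dots,k\}$ of size one or two, let $n_I=\sum_{j\in I}n_j$. Let $\psi_I$ be the indicator of the vertex labels if $|I|=1$, and of the label sums of edges if $|I|=2$. Observe $n_I$ with likelihood

$$2^{-n_I^2-1}\,(1+\epsilon_I\psi_I(n_I)),\qquad\epsilon_I\in\{0,1\}.$$

This is log-concave in $n_I$. Indeed, the logarithm of the first factor has second difference $-2\log2$, and that of the second has second difference at most $2\log2$.

The alternating sum of $p(\mathbf y)$ over the $2^{O(k^2)}$ choices of $\epsilon$ equals $E\prod_I2^{-n_I^2-1}\psi_I(n_I)$. This is zero if the graph has no $k$-clique, and at least $2^{-O(k^2M^2)}$ otherwise. Polynomially many bits therefore decide the instance, with $d=O(k^2)$. $\square$

**Concluding Remarks.** In the worst case, and up to constants in the exponents, computing a CGM posterior to high precision costs the same as deciding whether the observed counts are possible. These are complexity results. The constants have not been optimized, the algorithm has not been implemented, and approximate methods remain necessary for large maps. The noise model covers missed detections and false counts, but it does not include the $\mathrm{Poisson}(\alpha n+\lambda_0)$ model of [1]. Whether Theorem 1 holds for that model is open. By Theorem 3(d), a proof would have to use more than its log-concavity, unless $\mathrm{FPT}=\mathrm W[1]$.
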